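# The Exact Threshold of Super Robustness

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gao observed that the $L^p$ estimator with $p<1$ can return the true transformation when most observations are noise, provided that the noise distances are random. The noise directions may be arbitrary. We determine how many good observations are needed against $M$ noise observations. For a noise distance $d$, let $\kappa_p=\sup_{t>0}\mathbb E[(d/t)^p-|1-d/t|^p]$. (1) For location, and for every distribution of $d$, the threshold is $\kappa_pM+O(\sqrt M)$. Super robustness therefore holds for every $p<1$ unless $d$ is constant. (2) For rigid, similarity, affine and other polynomial families containing the translations, and for regular distributions, the threshold is $K+\kappa_pM+o(pM)$, uniformly in $p\in(0,1]$. Here $K$ is a dimension determined by the family. (3) This identifies how small $p$ must be for a given number of good observations, down to $K+1$ of them. (4) The same threshold holds for Gaussian linear regression with $K=o(M)$ coefficients.

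## 1. Parameter Estimation Problem

Consider a system $O=T(I)$ with input $I\in\mathbb R^m$ and output $O\in\mathbb R^{m'}$, where $T$ lies in a known family $\mathcal T$. The task is to recover the true transformation $T_b$. We use the noise model of Gao [1], with random inputs, and the following terms.

**Experiment.** There are $N=n+M$ observations, of which $n$ are good and $M$ are noise:
$$O_i=T_b(I_i)\quad(i\le n),\qquad O_i=T_b(I_i)+d_iu_i\quad(i>n).\tag{1}$$
The inputs $I_i$ are i.i.d. with law $\mu$. The distances $d_i>0$ are i.i.d. with distribution function $F$, independent of the inputs. The unit vectors $u_i$ are arbitrary and may depend on all inputs and distances.

**$L^p$ estimator.** For $0<p\le1$, this is the global minimizer over $\mathcal T$ of $D_T^p=\sum_i|O_i-T(I_i)|^p$.

**Exactness.** The estimator is exact if $T_b$ is the unique minimizer for every choice of the $u_i$.

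**Strict super robustness.** The estimator has this property if, for some fixed ratio $n/M<1$, it is exact with high probability, that is, with probability tending to one as $M\to\infty$.

The main theorems of [1] (Theorems 2 and 3) assert strict super robustness for translations when $p$ is small. They give sufficient conditions only. For other groups, Theorems 6 and 7 of [1] assert that some sufficiently small $p$ works for a given experiment, without estimating it.

We answer both quantitative questions with one formula. Put
$$\phi_p(s)=s^p-|1-s|^p,\qquad \kappa_p=\sup_{t>0}\mathbb E\,\phi_p(d/t).\tag{2}$$
Our main result, Theorem 3, places the transition to exactness at
$$n=K+\kappa_pM+o(pM).\tag{3}$$
The error term remains valid however fast $p$ tends to zero.

The closest sharp results we know are those of Wang, Xu and Tang [2], for Gaussian regression with fixed $p$ and worst-case error sizes. The tolerable noise fraction there is at most $1/2$ (see also [3]), and it is $2/3$ for $p<1$ if the support and signs are fixed. Noise fractions near one are reached for subspaces [4], rotations [5] and regression [6], under symmetry assumptions on the noise that (1) does not make. In compressive sensing, [7] and [8] give sufficient conditions for recovery at small $p$. None of these works gives a threshold for model (1), or a sharp one as $p\to0$.

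Logarithms are natural. Events of the form "there exists $T$ such that" are assumed measurable. In our applications they are, because $T$ ranges over a semialgebraic set.

## 2. Strict Robustness and the Worst Directions

Write $\Delta_T(x)=|T(x)-T_b(x)|$ and $\Delta_i=\Delta_T(I_i)$. As in [1], a noise observation satisfies $|O_i-T(I_i)|\ge|d_i-\Delta_i|$. Equality holds when $u_i$ points along $T(I_i)-T_b(I_i)$. The minimum of $D_T^p-D_{T_b}^p$ over all directions is therefore
$$G_p(T)=\sum_{i\le n}\Delta_i^p-\sum_{i>n}\Delta_i^p\,\phi_p(d_i/\Delta_i),\tag{4}$$
where terms with $\Delta_i=0$ are zero. Thus the estimator is exact if and only if $G_p(T)>0$ for all $T\ne T_b$. In particular, adding good observations preserves exactness.

The function $\phi_p$ increases from $-1$ to $1$ on $[0,1]$ and vanishes at $1/2$. On $[1,\infty)$ it is positive and nonincreasing. It decreases strictly to $0$ there if $p<1$, and it equals $1$ there if $p=1$.

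Put $\ell(s)=\log^+(1/|1-s|)$. We will repeatedly use $x^p-1\le p(x-1)$ and $1-x^p\le p\log(1/x)$. These inequalities and the mean value theorem give
$$-\log^+(1/s)\le\frac{\phi_p(s)}p\le1+\ell(s),\qquad \frac{\phi_p(s)}p\le(s-1)^{p-1}\ \ \text{for }s\ge2.\tag{5}$$

## 3. Strict Super Robustness on Translation

For a translation of $T_b$ by a vector of length $t$, (4) becomes
$$G_p=t^p\Big(n-\sum_{i>n}\phi_p(d_i/t)\Big).$$
By the Dvoretzky–Kiefer–Wolfowitz inequality [9], with probability at least $1-2e^{-w}$ the empirical distribution function of the $d_i$ is uniformly within $\sqrt{w/(2M)}$ of $F$. The total variation of $\phi_p$ is at most $3$. Integration by parts then gives, for all $p$ and $t$ at once,
$$\Big|\sum_{i>n}\phi_p(d_i/t)-M\,\mathbb E\phi_p(d/t)\Big|\le3\sqrt{wM/2}.$$

For $p<1$, the function $t\mapsto\mathbb E\phi_p(d/t)$ is continuous, with limits $0$ at zero and $-1$ at infinity. It equals $1$ only if $d=t$ almost surely. For $p=1$, its limit at zero is $1$. This proves:

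**Theorem 1:** Let $F$ be any distribution on $(0,\infty)$. With probability at least $1-2e^{-w}$, simultaneously for all $p\in(0,1]$, the $L^p$ location estimator is exact if $n>\kappa_pM+3\sqrt{wM/2}$, and is not exact if $n<\kappa_pM-3\sqrt{wM/2}$. We have $0\le\kappa_p\le1$. Moreover $\kappa_p<1$ if and only if $p<1$ and $F$ is not a point mass.

### 3.1 Uniform distances

For $d$ uniform on $[0,1]$, values $t>1$ are worse than $t=1$ in (2), and integration gives
$$\kappa_p=\max_{0<t\le1}\frac{1-t^{1+p}-(1-t)^{1+p}}{(1+p)t^p}.$$
Table 1 compares this with the leading coefficient $p(1-p^2)^{(1-p)/p}$ of the bound (26) in [1].

| $p$ | Sufficient $n/M$ in [1] | Threshold $\kappa_p$ |
|---|---|---|
| 0.50 | 0.375 | 0.304 |
| 0.25 | 0.206 | 0.155 |
| 0.10 | 0.091 | 0.065 |
| 0.05 | 0.048 | 0.034 |

**Table 1.** Rounded limiting ratios for uniform distances.

### 3.2 Regular distributions and small $p$

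Call $F$ *regular* if it has a density $f$ and a median $d_*$ such that, for some $A\ge1$ and $\gamma\in(0,1]$,
$$xf(x)\le A\quad(x>0),\qquad F(\tau d_*)\le A\tau^\gamma\quad(\tau>0).\tag{6}$$
Uniform, exponential, chi, log-normal and Pareto distances are regular. The constants do not change when $d$ is rescaled.

For $\tau\le1/2$ we have $\log\frac{1+\tau}{1-\tau}\le3\tau$. Hence for all $t,\tau>0$,
$$\mathbb P(|1-d/t|\le\tau)\le3A\tau.\tag{7}$$
So $\ell(d/t)$ has an exponential tail uniformly in $t$. By (5), $\mathbb E\phi_p(d/t)^+\le Cp$, and therefore $\kappa_p\le Cp$.

Define $g(p,t)=\mathbb E\phi_p(d/t)/p$ for $p>0$, and $g(0,t)=\mathbb E\log(d/|d-t|)$. By (5)–(7), the integrands are bounded in $L^2$, uniformly in $p$ and for bounded $t$. Hence $g$ is continuous on $[0,1]\times(0,\infty)$.

We show that $\lambda_p=\sup_tg(p,t)$ is continuous on $[0,1]$. It is lower semicontinuous, being a supremum of continuous functions. It is nonnegative, since $g(p,t)\ge-\mathbb E\log^+(t/d)\to0$ as $t\to0$. It is upper semicontinuous at $1$, since $\lambda_p\le1/p$ and $\lambda_1=1$. For $p\le p_1<1$, (5) gives
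$$g(p,t)\le\mathbb E\big[(1+\ell(d/t))\mathbf 1_{\{1/2<d/t<2\}}\big]+\mathbb E\big[(d/t-1)^{p_1-1}\mathbf 1_{\{d/t\ge2\}}\big].$$
The right side tends to zero as $t\to0$ and as $t\to\infty$. So, up to an arbitrarily small error, the supremum may be taken over a fixed compact set. This gives upper semicontinuity on $[0,1)$.

Finally, suppose the support of $F$ is an interval. Since $\phi_p$ is monotone on each side of $1$, moving $t$ toward the support from outside does not decrease $g(p,t)$. We obtain:

**Lemma 1:** For regular $F$,
$$\lim_{p\to0}\frac{\kappa_p}p=\Lambda:=\sup_{t>0}\mathbb E\log\frac d{|d-t|}.$$
If the support of $F$ is an interval, then for each $p_0\in[0,1]$ and $\varepsilon>0$ there is an interior point $t$ of the support with $g(p,t)\ge\kappa_p/p-\varepsilon$ for all $p>0$ near $p_0$.

For uniform distances, $g(0,t)=-t\log t-(1-t)\log(1-t)$ on $(0,1)$, so $\Lambda=\log2$.

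## 4. Super Robustness on General Transformation Groups

For small $p$, an observation fitted exactly by a wrong transformation changes the cost by about $1$, while a typical observation changes it by $O(p)$. To reach (3) we must count the exact fits with no constant-factor loss, and also control all near fits.

### 4.1 Conditions on the family

For $T\ne T_b$, assume that $\rho_T=(\mathbb E\Delta_T(I)^2)^{1/2}$ is positive and finite, and put $a_T=\Delta_T/\rho_T$. A *test* is a function of $(T,r)$ of the form $\Delta_T(x)-cr$ or $a_T(x)-cr$, with $x$ and $c\ge0$ fixed. We impose two conditions, with an integer $K\ge1$ and a constant $B\ge1$.

**(C1)** Any $\nu\ge K$ tests take at most $(B\nu/K)^K$ sign patterns in $\{-,0,+\}^\nu$ when $T$ varies and $r=1$. They take at most $(B\nu/K)^{2K}$ patterns when $T$ and $r>0$ both vary.

**(C2)** $\mathbb P(a_T(I)\le\tau)\le A\tau^\gamma$ for all $T\ne T_b$ and $\tau>0$.

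Let $\mathcal E$ be the event that $\sum_{i\le N}a_T(I_i)^2\le AN$ for all $T\ne T_b$. These conditions are verified in Sections 4.5 and 4.6.

Through Section 4.3, constants depend only on $A$ and $\gamma$. Assume $N>K$, fix $w\ge1$, and set
$$V=\lceil K\log(eBN/K)+w\rceil,\qquad L=\log(e+N/V),\qquad \eta=L^2\sqrt{NV}+V.\tag{8}$$
Note that $K\le V$ and $VL\le C\eta$.

We use the following consequence of the relative Vapnik–Chervonenkis inequalities [10, Theorem 5.1]. Suppose a class of sets has at most $\Pi$ traces on any $2\nu$ points, and let $V'=\log(8\Pi/\delta)$. With probability at least $1-\delta$, each set in the class contains $\nu P\pm C(\sqrt{\nu PV'}+V')$ of $\nu$ i.i.d. points, where $P$ is the probability of the set.

Apply this to the good observations with the sets $\{x:a_T(x)>r\}$. Apply it to the noise observations with the sets
$$\{(x,d):a_T(x)>r,\ d/\Delta_T(x)\in J\},\qquad J\text{ an interval}.$$
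Using (C1) once for $r$ and once for each endpoint of $J$ gives $\Pi\le4(2BN/K)^{6K}$. Each set has probability at most $\min(1,r^{-2})$. So, with probability at least $1-e^{-w}/2$, all these sets satisfy
$$|\text{count}-\text{expected count}|\le C\big(\sqrt{NV}\min(1,1/r)+V\big).\tag{9}$$

### 4.2 Nearly fitted observations

Let $F$ be regular. We measure how closely $T$ can fit observation $i$ by
$$\ell_i(T)=\log^+\frac1{a_T(I_i)}\quad(i\le n),\qquad \ell_i(T)=\ell(d_i/\Delta_i)\quad(i>n).$$
The value $\infty$ is allowed, and $\ell_i=0$ if $i>n$ and $\Delta_i=0$. By (C2) and (7), $\mathbb P(\ell_i(T)\ge y)\le3Ae^{-\gamma y}$ for each fixed $T$.

Put $y_j=\gamma^{-1}\log(3A2^j)$, and define the level $h_i(T)$ as the number of integers $j\ge1$ with $\ell_i(T)\ge y_j$. Then
$$\mathbb P(h_i(T)\ge j)\le2^{-j},\qquad \ell_i\le C(h_i+1).$$
For each $j$, whether $h_i(T)\ge j$ is decided by at most two tests with $r=1$.

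Fix a set $S$ of $\nu>K$ indices and integers $j_i\ge0$ for $i\in S$, with maximum $j_*$. We claim that
$$\mathbb P\big(\exists T:\ h_i(T)\ge j_i\text{ for all }i\in S\big)\le e^\nu\Big(\frac{2B\nu\,2^{j_*}}K\Big)^K2^{-\sum_i j_i}.\tag{10}$$
The proof uses a ghost sample larger than the real one, an idea due to Devroye [11]. Here each observation receives its own ghost sample size.

Extend observation $i$ to a block of $b_i=2^{j_i}$ independent copies, with the original first. Say that $T$ *hits* a copy in block $i$ if the level of that copy is at least $j_i$. Let $H$ be the event that some $T$ hits the first copy in every block and no other copy.

Condition on the originals, and suppose that the event in (10) holds with witness $T$. This $T$ misses all other copies with probability at least $\prod_i(1-1/b_i)^{b_i-1}\ge e^{-\nu}$. So the left side of (10) is at most $e^\nu\mathbb P(H)$.

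There are $\prod_ib_i$ ways to select one copy from each block. By exchangeability, each selection is the set of hits of some $T$ with probability $\mathbb P(H)$. For any realization, (C1) bounds the number of such selections by $(2B\nu2^{j_*}/K)^K$. Taking expectations proves (10).

Now let $v=\min(V,N-K)$, and order the levels as $h_{(1)}\ge h_{(2)}\ge\cdots$. Suppose that, for some $T$ and an integer $x\ge1$,
$$h_{(K+1)}+\dots+h_{(K+v)}\ge x.\tag{11}$$
Then there are disjoint index sets $S_0,S_1$ of sizes $K,v$, and integers $j_i\ge0$ on $S_1$ with sum $x$ and maximum $j_*$, such that $h_i\ge j_i$ on $S_1$ and $h_i\ge j_*$ on $S_0$.

Apply (10) with $j_i=j_*$ on $S_0$. The factors $2^{Kj_*}$ cancel. The number of choices of $(j_i)_{i\in S_1}$ is at most $2^{x/2}(1-2^{-1/2})^{-v}\le2^{x/2}4^v$. Hence the probability of (11) is at most
$$\binom NK\binom Nv4^ve^{K+v}\Big(\frac{2BN}K\Big)^K2^{-x/2}\le e^{CVL}\,2^{-x/2}.$$
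This is at most $e^{-w}/2$ when $x$ is the ceiling of a sufficiently large constant multiple of $VL$.

Outside this event, every $T$ satisfies $\ell_{(K+1)}+\dots+\ell_{(K+v)}\le C_1VL$. If $v=V$, it follows that $\ell_{(K+v)}\le C_1L$. Otherwise $K+v=N$. In both cases, all indices with $\ell_i>C_1L$ are among the first $K+v\le2V$. Bounding the first $K$ terms below by the trivial estimate $\min(1/p,\ell_i)\le 1/p$, we have:

**Lemma 2:** With probability at least $1-e^{-w}/2$, for all $T\ne T_b$, $p\in(0,1]$ and $U\ge C_1L$, at most $2V$ indices have $\ell_i(T)>U$, and
$$\sum_{i:\ \ell_i(T)>U}\min\big(1/p,\ \ell_i(T)\big)\le K/p+C_1VL.$$

### 4.3 A sufficient number of good observations

Let $F$ be regular, and work on the intersection of $\mathcal E$ with the events in (9) and Lemma 2. Fix any $T\ne T_b$ and $p$. Write $a_i=a_T(I_i)$ and $s_i=d_i/\Delta_i$. By (4),
$$\frac{G_p(T)}{p\rho_T^p}=\frac np-\sum_{i\le n}W_i-\sum_{i>n}Y_i,\qquad W_i=\frac{1-a_i^p}p,\quad Y_i=\frac{a_i^p\phi_p(s_i)}p.\tag{12}$$

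**Truncation.** Let $U=C_2L$, where $C_2\ge\max(C_1,8,2/\gamma)$ is a sufficiently large constant. Let $R=1+\sqrt{N/V}$, so that $\log R\le L$. Put $\bar a_i=\min(a_i,R)$, and note that
$$0\le a_i^p-\bar a_i^p\le pa_i^2/R.\tag{13}$$
Let $\psi$ be $\phi_p/p$ clipped to $[-U,U+1]$, and define
$$\bar W_i=\frac{1-\max(\bar a_i,e^{-U})^p}p,\qquad \bar Y_i=\bar a_i^p\,\psi(s_i).$$

If $\ell_i\le U$, then $W_i\le\bar W_i$ for a good observation. For a noise observation, (5) and (13) give $Y_i\le\bar Y_i+(U+1)a_i^2/R$.

If $\ell_i>U$, the truncated variable is nonnegative. A good observation then has $W_i\le\min(1/p,\ell_i)$. For a noise observation, put $\beta=(1-|1-s_i|^p)/p$, so that $0\le\beta\le\min(1/p,\ell_i)$. Then
$$Y_i\le a_i^p(1+\beta)\le a_i^p+\beta+\frac{(a_i^p-1)^+}p\le1+2a_i+\min(1/p,\ell_i).$$

On $\mathcal E$ we have $\sum a_i^2/R\le A\sqrt{NV}$, and the sum of $a_i$ over any $2V$ indices is at most $\sqrt{2ANV}$. Lemma 2 now gives
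$$\sum W_i+\sum Y_i\le\sum\bar W_i+\sum\bar Y_i+K/p+C\eta.\tag{14}$$

**Deviations.** Dropping the index, we can write
$$\bar W=\int_{e^{-U}}^1\mathbf 1_{\{a\le r\}}r^{p-1}dr-\int_1^R\mathbf 1_{\{a>r\}}r^{p-1}dr,$$
$$\bar Y=\int_0^Rpr^{p-1}\Big(\int_0^{U+1}\mathbf 1_{\{a>r,\ \psi(s)>y\}}dy-\int_0^U\mathbf 1_{\{a>r,\ \psi(s)<-y\}}dy\Big)dr.$$
The conditions on $s$ describe intervals, so (9) applies to every indicator. Integrating (9) shows that $\sum\bar W_i$ and $\sum\bar Y_i$ each differ from their expectations by at most
$$C(U+1)\big((1+\log R)\sqrt{NV}+VR\big)\le C'\eta.\tag{15}$$

**Expectations.** Let $\alpha=\mathbb Ea_T(I)^p$. Jensen's inequality and (C2) give $e^{-Cp}\le\alpha\le1$. By (13),
$$\mathbb E\bar W\le(1-\alpha)/p+1/R.$$
For the noise observations, we claim that for every $t>0$,
$$\mathbb E\psi(d/t)\le\kappa_p/p+Ce^{-\gamma U/2}.\tag{16}$$
There are three cases.

1. If $pU\ge1$, there is no clipping from below, so $\psi\le\phi_p/p$.
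2. If $t\le e^{U/2}d_*$, then (5) shows that clipping from below adds at most $(\log(d_*/d)-U/2)^+$. By (6), this has mean at most $(A/\gamma)e^{-\gamma U/2}$.
3. Otherwise $pU<1$, and $s=d/t\le e^{-U/2}$ with probability at least $1/2$. For such $s$,
$$-\frac{\phi_p(s)}p=\int_s^{1-s}r^{p-1}dr\ge e^{-1/2}(U/2-\log2)\ge U/4.$$
Since $\mathbb E\psi(d/t)^+\le C$, we get $\mathbb E\psi(d/t)\le C-U/8\le0$ for large $C_2$.

This proves (16). Now $e^{-\gamma U/2}\le V/N$, and $d$ is independent of the input. Conditioning on the input gives
$$M\,\mathbb E\bar Y\le\alpha\kappa_pM/p+CV.$$
Together with (12), (14) and (15), this yields
$$G_p(T)/\rho_T^p\ge\alpha(n-\kappa_pM)-K-Cp\eta.$$
Since $1/\alpha\le1+Cp$ and $K\le\eta$, we conclude that
$$G_p(T)\ge\alpha\rho_T^p\,\big(n-K-\kappa_pM-C'p\eta\big).\tag{17}$$

**Arbitrary distributions.** If $F$ is not regular, omit Lemma 2 and the truncations involving $U$. That is, take $\psi=\phi_p/p$ and $\bar W=(1-\bar a^p)/p$. Then $W\le\bar W$, and $Y\le\bar Y+a^2/R$ because $|\psi|\le1/p$. In the integrals above, the lower limit $e^{-U}$ becomes $0$ and both upper limits in $y$ become $1/p$. The deviations are therefore at most $C\eta/p$. Also (16) holds with no error term. The same calculation gives $G_p(T)/\rho_T^p\ge\alpha(n-\kappa_pM)-C\eta$.

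We have proved:

**Theorem 2:** Assume (C1), (C2) and $N>K$, and let $\eta$ be as in (8). With probability at least $1-e^{-w}-\mathbb P(\mathcal E^c)$, simultaneously for all $p\in(0,1]$, the $L^p$ estimator is exact whenever

1. $n>\kappa_pM+C\eta$, for arbitrary $F$;
2. $n>K+\kappa_pM+Cp\eta$, for regular $F$.

The constant $C$ depends only on $A$ and $\gamma$.

### 4.4 A necessary number of good observations

Let $F$ be regular with an interval as its support. Let $K=o(M)$ and $N\le3M$. We use the following fitting property, which is verified in Sections 4.5 and 4.6.

**(P)** For each interior point $t$ of the support of $F$ and each $\sigma>0$, with high probability some $T$ satisfies $\Delta_i=d_i$ for $K$ noise observations and $\sum_{i\le N}|\Delta_i-t|\le\sigma tN$.

Fix $\varepsilon>0$ and a sequence $p=p_M$. By passing to subsequences, we may assume that $p$ converges. Lemma 1 gives a fixed $t$ with $g(p,t)\ge\kappa_p/p-\varepsilon/2$ for large $M$. Rescale so that $t=1$, and take $T$ from (P) with $\sigma=\delta^2$, where $0<\delta<1$.

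For good observations, $\Delta_i^p\le1+p|\Delta_i-1|$. For noise observations,
$$|d_i-\Delta_i|^p\le\max(|d_i-\Delta_i|,\delta)^p\le\max(|d_i-1|,\delta)^p+\frac p\delta|\Delta_i-1|.$$
At each of the $K$ fitted observations, the first inequality has slack $\delta^p\ge1-p\log(1/\delta)$. Hence
$$G_p(T)\le n-K+pK\log(1/\delta)+p\delta N-p\sum_{i>n}X_i,\qquad X_i=\frac{d_i^p-\max(|d_i-1|,\delta)^p}p.$$

The $X_i$ do not depend on $T$, and they satisfy
$$0\le\phi_p(d_i)/p-X_i\le\log^+(\delta/|d_i-1|).$$
By (5)–(7), their variances are bounded uniformly in $p$, and $\mathbb EX_i\ge g(p,1)-3A\delta$. Chebyshev's inequality gives, with high probability,
$$G_p(T)\le n-K-\kappa_pM+pM\Big(\frac\varepsilon2+(3A+4)\delta+\frac KM\log\frac1\delta\Big).$$
For small $\delta$ and large $M$, the expression in parentheses is less than $\varepsilon$. The condition $N\le3M$ is automatic for large $M$ when $n\le K+\kappa_pM$. Therefore:

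**Lemma 3:** Let $F$ be regular with an interval as its support, let $K=o(M)$, and assume (P). For any $\varepsilon>0$ and any sequence $p\in(0,1]$, if $n\le K+\kappa_pM-\varepsilon pM$, then with high probability the estimator is not exact.

### 4.5 Polynomial families

A *polynomial family* is a connected, semialgebraic, analytic submanifold $\mathcal T$ of the space of polynomial maps $\mathbb R^m\to\mathbb R^{m'}$ of degree at most $k$, where $k\ge1$. We require that it contain all translates of $T_b$. Assume that $\mu$ has a bounded density and $\mathbb E|I|^{2k}<\infty$. Define
$$K=\dim\mathcal Q,\qquad \mathcal Q=\{\Delta_T^2:T\in\mathcal T\}.\tag{18}$$
Here $\mathcal Q$ is a semialgebraic set of polynomials. For example:

- For translations, $\Delta_T^2$ is constant, so $K=1$.
- For rigid motions or similarities of the plane, generically $\Delta_T^2=b|x-x_0|^2$, so $K=3$.
- For all affine maps of $\mathbb R^m$, $\mathcal Q$ corresponds to the singular positive semidefinite matrices of order $m+1$, so $K=m(m+3)/2$.

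In this subsection, constants may depend on $\mathcal T$, $T_b$, $\mu$ and $F$.

**Condition (C1).** With $q=\Delta_T^2$, a test has the sign of $q(x)-c^2r^2$ or of $q(x)-c^2r^2\mathbb Eq(I)$. These are polynomials of bounded degree in $(q,r)$. The Zariski closure of $\mathcal Q$ has dimension $K$ [12, Section 2.8]. On a fixed real variety of dimension $K'$, any $\nu$ polynomials of bounded degree take $O(\nu^{K'})$ sign patterns [13]. Taking $K'=K$ and $K'=K+1\le2K$ gives (C1).

**Condition (C2) and the event $\mathcal E$.** On polynomials of degree at most $2k$, $\mathbb E|q(I)|$ is a norm, and all norms are equivalent. Hence $a_T(x)^2\le C(1+|x|)^{2k}$. By the law of large numbers, $\mathbb P(\mathcal E)\to1$ if $A$ is large.

Equivalence of norms also shows that the mean of $a_T^2$ over the centered ball of radius $z\ge1$ is at least $cz^{-m}$. The Carbery–Wright inequality [14] states that a polynomial $q$ of degree at most $2k$ satisfies $|q|\le y$ on at most a fraction $C(y/\operatorname{mean}|q|)^{1/(2k)}$ of a ball. Since $\mathbb P(|I|>z)\le C/z$, we get
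$$\mathbb P(a_T(I)\le\tau)\le C/z+Cz^{2m}\tau^{1/k}.$$
For $\tau\le1$, choose $z=\tau^{-1/(k(2m+1))}$. This proves (C2).

**Property (P).** Let $T_0$ be a translate of $T_b$ by a vector of length $t$. Then
$$|\Delta_T(x)-t|\le C\|T-T_0\|(1+|x|)^k.$$
So there is an open neighborhood $\mathcal U$ of $T_0$ in $\mathcal T$ such that, with high probability, $\sum_i|\Delta_i-t|\le\sigma tN$ for all $T\in\mathcal U$. Fix a ball $\mathcal B$ with $\mu(\mathcal B)>0$. Shrink $\mathcal U$ so that $\Delta_T(x)$ is interior to the support of $F$ for all $T\in\mathcal U$ and $x\in\mathcal B$.

The maximal rank of the semialgebraic analytic map $T\mapsto\Delta_T^2$ equals the dimension $K$ of its image. Since $\mathcal T$ is connected, this rank is attained on a dense set, and in particular at some $T_1\in\mathcal U$. The image of the differential at $T_1$ is a $K$-dimensional space of polynomials.

No nonzero polynomial vanishes on $\mathcal B\cap\operatorname{supp}\mu$, since that set has positive volume. So it contains points $x_1,\dots,x_K$ at which evaluation maps this $K$-dimensional space isomorphically onto $\mathbb R^K$. It follows that
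$$(T,y_1,\dots,y_K)\mapsto\big(y_j,\Delta_T(y_j)\big)_{j\le K}$$
is a submersion at $(T_1,x_1,\dots,x_K)$. The image of $\mathcal U\times(\mathbb R^m)^K$ thus contains a neighborhood of a point in the support of $(\mu\otimes F)^{\otimes K}$.

A given group of $K$ noise observations is therefore fitted by some $T\in\mathcal U$ with a fixed positive probability. Among $\lfloor M/K\rfloor$ disjoint groups, at least one is fitted with high probability. This proves (P).

For sufficiency we may discard surplus good observations and assume $N=O(M)$. With $w=\log N$ we then have $\eta=o(M)$. Theorem 2 gives sufficiency in both parts below. Necessity follows from Theorem 1 in the first part, since $\mathcal T$ contains the translations, and from Lemma 3 in the second.

**Theorem 3 (main theorem):** Let $\mathcal T$ be a polynomial family, with $\mu$ and $K$ as above. Fix $\varepsilon>0$, let $M\to\infty$, and let $p=p_M\in(0,1]$ and $n=n_M$ be arbitrary sequences.

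1. For every $F$, with high probability the $L^p$ estimator is exact if $n\ge(\kappa_p+\varepsilon)M$, and is not exact if $n\le(\kappa_p-\varepsilon)M$.
2. If $F$ is regular and its support is an interval, then with high probability the estimator is
$$\text{exact if }\ n\ge K+\kappa_pM+\varepsilon pM,\qquad\text{not exact if }\ n\le K+\kappa_pM-\varepsilon pM.$$

Combining part 2 with Lemma 1 identifies the critical exponent.

**Corollary:** In part 2, suppose that $\Lambda>0$ and $K<n=o(M)$. Let
$$p=c\,\frac{n-K}{\Lambda M}$$
for a constant $c>0$. With high probability, the estimator is exact if $c<1$ and is not exact if $c>1$.

For example, take affine maps of the plane and uniform distances. Six good observations withstand $M$ noise observations at $p=c/(M\log2)$ for $c<1$, and fail for $c>1$. With only five, (P) shows that even maximizing the number of exactly fitted observations is not exact.

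The proofs of (C1), (C2) and the bound on $\mathcal E$ did not use translations. So Theorem 2 also applies to pure rotations and scalings, although we claim no matching lower bound for them.

### 4.6 Linear regression in growing dimension

Let $T(x)=T_b(x)+\theta\cdot z$, where $\theta\in\mathbb R^K$, $z=(1,x)$, and $x$ is standard Gaussian in $\mathbb R^{K-1}$. Then $\Delta_T=|\theta\cdot z|$ and $\rho_T=|\theta|$.

Tests have the signs of polynomials of degree at most four in $(\theta,r)$. Any $\nu\ge K'$ such polynomials in $K'$ variables take at most $(C\nu/K')^{K'}$ sign patterns [15]. So (C1) holds with an absolute constant $B$.

For $|\theta|=1$, the variable $\theta\cdot z$ is normal with second moment one. Its law therefore has a uniformly bounded density on $[-1/2,1/2]$, which gives (C2) with absolute constants.

If $K\le N$, an $N\times(K-1)$ standard Gaussian matrix has norm at most $3\sqrt N$ with probability at least $1-e^{-N/2}$ [16]. So $\mathcal E$ holds with this probability when $A\ge16$.

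Take $w=\sqrt N$. Then $\eta\le CN$ for all $K<N$, and $\eta=o(N)$ when $K=o(N)$.

It remains to prove (P) for $K=o(M)$. Let $S=\{i>n:|d_i-t|\le\sigma t\}$. This set is independent of the inputs, and $|S|\ge c(\sigma,t)M$ with high probability. Minimize
$$\sum_{i\in S}|d_i-t-\xi\cdot z_i|$$
over $\xi\in\mathbb R^K$. The vectors $z_i$, $i\in S$, almost surely span $\mathbb R^K$. So this linear program has a minimizer with $K$ zero residuals. Comparison with $\xi=0$ gives $\sum_{i\in S}|\xi\cdot z_i|\le2\sigma t|S|$.

Condition on $S$ and apply (9) and (C2) to its inputs. With high probability, every $\xi\ne0$ satisfies $|\xi\cdot z_i|>c_0|\xi|$ on at least half of $S$, for an absolute $c_0>0$. Thus the minimizer has $|\xi|\le4\sigma t/c_0$.

The transformation $T=T_b+t+\xi\cdot z$ has $\Delta_i=d_i$ for $K$ noise observations. On $\mathcal E$,
$$\sum_i|\Delta_i-t|\le\sqrt A\,N|\xi|\le C\sigma tN.$$
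Since $\sigma$ is arbitrary, (P) holds. Theorem 2, Lemma 3 and the bound $\kappa_p\le Cp$ now give:

**Theorem 4:** Consider Gaussian linear regression with $K$ coefficients, including an intercept, and a fixed regular $F$.

1. For every $K<N$, with probability at least $1-e^{-\sqrt N}-e^{-N/2}$, the estimator is exact simultaneously for all $p\in(0,1]$ with $n>K+CpN$. The constant $C$ depends only on $F$.
2. If $K=o(M)$ and the support of $F$ is an interval, then both conclusions of Theorem 3(2) hold.

## 5. Conclusions

We have shown the following for random noise distances and arbitrary noise directions. (1) The $L^p$ location estimator is strictly super robust for every $p<1$ and every nonconstant distance, with sharp ratio $\kappa_p$. (2) The same ratio governs every polynomial family containing the translations. (3) For regular distances supported on an interval, the threshold is $K+\kappa_pM+o(pM)$ uniformly in $p$. When $\Lambda>0$ and $K<n=o(M)$, the critical exponent is asymptotic to $(n-K)/(\Lambda M)$. (4) In Gaussian regression this threshold persists for all $K=o(M)$.

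These results concern the global minimizer, and we make no claim about the cost of computing it.
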